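# Proving the Rank Bound for Multi-Relational MPNNs by Moving One Entry at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-passing neural networks (MPNNs) on a single edge relation tend to produce node representations of low rank. Roth, Bause, Kriege, and Liebig showed that several relations counteract this: for almost all inputs and weights, the rank of a layer's output is at least the rank of the matrix of weighted in-degrees. We give a short, self-contained proof of their theorem. It rests on two uses of one fact, that a measurable set is null if it meets all lines of one direction in finitely many points. We first shift an input feature by a constant, and then shift the weights so that a single entry of an output minor moves. The argument treats any number of nodes, inputs of any rank, and the activation function together. Their result on node pairs follows as a special case.

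## 1 Introduction

MPNNs [1] are a standard model for molecules, social networks, and other relational data. Their depth is limited by over-smoothing [2] and, more generally, by rank collapse [3], in which the node representations approach a matrix of rank one. Roth et al. [4] address this by distributing the edges over several relations, each with its own feature transformation. Their main theorem bounds the rank of a layer's output from below in terms of weighted in-degrees.

Their proof starts with two nodes, a rank-one input, and no activation function. The general theorem then requires removing each of these restrictions. In this work, we avoid all three extensions. For almost every input, solving one linear system gives a direction in weight space that changes exactly one entry among the relevant rows of the output. A determinant is affine in each entry, so injectivity of the activation is needed only for one equation in one real variable.

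Our contributions are the following:

- We prove the rank bound [4, Theorem 4.5] and the result on node pairs [4, Theorem 4.4] by one two-step argument, which also gives an explicit set of admissible inputs (Section 4).
- We compare this argument with the original one, and show that measurability of the activation, which is left implicit in [4], cannot be dropped (Section 5).

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\mathbf e_p$ for the $p$-th unit vector. The *leading* $p\times p$ block of a matrix consists of its first $p$ rows and columns.

**Multi-Relational Layers.** Let $\mathbf A_1,\dots,\mathbf A_l\in\mathbb R^{n\times n}$ be arbitrary matrices, viewed as $l$ weighted edge relations on $n$ nodes. Given features $\mathbf X\in\mathbb R^{n\times d}$ and weights $\mathbf W=(\mathbf W_1,\dots,\mathbf W_l)$ with $\mathbf W_k\in\mathbb R^{d\times d'}$, a layer outputs $\sigma(\mathbf Y)$, where

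$$\mathbf Y=\sum_{k=1}^l \mathbf A_k\mathbf X\mathbf W_k .$$

The activation $\sigma\colon\mathbb R\to\mathbb R$ is a measurable function applied to each entry. The *matrix of weighted in-degrees* is

$$\mathbf E=\begin{bmatrix}\mathbf A_1\mathbf 1&\cdots&\mathbf A_l\mathbf 1\end{bmatrix}\in\mathbb R^{n\times l}.$$

**Null Sets.** The terms "null" and "almost every" (a.e.) refer to Lebesgue measure. By a.e. rank-one matrix, we mean $\mathbf u\mathbf v^T$ for a.e. $(\mathbf u,\mathbf v)$. We use the following fact.

> **(F)** A measurable subset of $\mathbb R^m$ is null if it meets every line parallel to some fixed non-zero vector in finitely many points.

This is Fubini's theorem, with the first coordinate axis chosen along that vector.

## 3 Related Work

**Guarantees for Multiple Relations.** Roth and Liebig [3] proposed sums of Kronecker products as a remedy for rank collapse. The in-degree condition and both results reproved here are due to Roth et al. [4]. The numbers $(\mathbf A_k\mathbf x)[i]$, from which we build our linear system, already occur in their treatment of rank-one inputs. Roth and Liebig [5] later obtained pairwise linear independence for almost all edge weights, whereas the edge weights here are fixed. The theory of [4] is also presented in Roth's dissertation [6]. Our comparison is with the proofs in the arXiv version of [4], and we have not examined the corresponding proofs in [6].

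**Generic Non-Singularity.** Generic full rank of hidden layers has been studied for analytic activations, e.g., by Nguyen and Hein [7]. Analyticity is not available for an arbitrary injective activation. We instead expand each leading minor in its last diagonal entry. This is a known device in random matrix theory, which Friedland and Giladi [8] use for matrices with independent continuous diagonal entries. We borrow the device, but need no result from these works. Our contribution is the choice of directions that reduces the theorem of [4] to it.

## 4 Bounding the Rank One Entry at a Time

We state the condition of [4] for sets of nodes rather than pairs.

**Definition 4.1** (Structural independence). A set of nodes $I\subseteq[n]$ is *structurally independent* if the rows of $\mathbf E$ indexed by $I$ are linearly independent.

A layer passes this independence on to its output:

**Theorem 4.2** (Independent in-degrees give independent outputs). *Let $I$ be a structurally independent set of $r\ge1$ nodes, let $d\ge 1$ and $d'\ge r$, and let $\sigma$ be an injective activation. There is a null set $N\subset\mathbb R^n$, closed under scalar multiplication, with the following property. For every $\mathbf X\in\mathbb R^{n\times d}$ whose first column is not in $N$, the rows of $\sigma(\mathbf Y)$ indexed by $I$ are linearly independent for a.e. $\mathbf W$.*

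The proofs are in Appendix A. The idea is that $\mathbf E$ is the value of $[\mathbf A_1\mathbf x\ \cdots\ \mathbf A_l\mathbf x]$ at $\mathbf x=\mathbf 1$. A square block that is invertible there is invertible for a.e. $\mathbf x$, and its inverse tells us how to move one output entry at a time.

Taking $I$ as large as possible gives the main theorem of [4].

**Corollary 4.3** (The rank bound [4, Theorem 4.5]). *Let $\sigma$ be an injective activation and $d'\ge\operatorname{rank}(\mathbf E)$. Then*

$$\operatorname{rank}\Big(\sigma\Big(\sum_{k=1}^l\mathbf A_k\mathbf X\mathbf W_k\Big)\Big)\ge\operatorname{rank}(\mathbf E)$$

*for a.e. $\mathbf X$ and a.e. $\mathbf W$, jointly or in either order.*

In [4], the hypothesis is $n\ge d'\ge l$, where the letter $l$ denotes both the number of relations and $\operatorname{rank}(\mathbf E)$. Either reading implies our hypothesis.

Because Theorem 4.2 constrains only one column of $\mathbf X$, it also applies to inputs that have already collapsed.

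**Corollary 4.4** (Node pairs and rank-one inputs [4, Theorem 4.4]). *Let $i,j$ be two structurally independent nodes and $d'\ge2$. Then rows $i$ and $j$ of $\mathbf Y$ are linearly independent for a.e. rank-one $\mathbf X$ and a.e. $\mathbf W$.*

The original statement makes the stronger assumption $d,d'>l\ge1$.

## 5 Comparing Arguments and Assumptions

**Steps That Are Removed.** The proof in [4] factors $\mathbf X=\mathbf u\mathbf v^T$ and uses generic independence of the vectors $\mathbf v^T\mathbf W_k$. It then excludes a proportionality factor between two nodes, extends this from pairs to linear combinations, and finally applies $\sigma$. It is brief as printed, but three points require further arguments:

1. The proportionality factor is treated as fixed while $\mathbf u$ varies, although it may depend on $\mathbf u$.
2. Rank-one inputs form a null set when $n,d\ge2$, so the conclusion must still be transferred to a.e. $\mathbf X$.
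3. It is asserted without proof that $\sigma$ preserves independence for a.e. weights. This fails pointwise: $\exp$ maps the independent rows $(0,1)$ and $(1,2)$ to proportional ones.

Our proof has no pairwise stage, no factorization of the input, and no separate treatment of the linear layer. It also does not invoke the theorem on zero sets of multivariate polynomials or the generic full rank of matrices. Besides Fubini's theorem, it uses only elementary properties of determinants and the fact that a non-zero polynomial in one variable has finitely many roots.

It also identifies the set $N$ as the zero set of one $r\times r$ determinant, which does not vanish at any non-zero constant vector. The bound therefore holds for every fully over-smoothed input $\mathbf X=\mathbf 1\mathbf v^T$ with $v_1\neq0$, for a.e. $\mathbf W$. A statement about a.e. input does not imply this.

**Measurability.** Roth et al. speak of an injective activation function without specifying its regularity. We assume only Lebesgue measurability. This does not weaken their theorem, which is false for arbitrary injective maps under the axiom of choice:

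**Proposition 5.1** (Measurability cannot be dropped). *Let $n=l=d'=2$, $d=1$, $\mathbf A_1=\operatorname{diag}(1,0)$, and $\mathbf A_2=\operatorname{diag}(0,1)$, so that $\operatorname{rank}(\mathbf E)=2$. There is an injective map $\sigma\colon\mathbb R\to\mathbb R$ such that, for every $\mathbf X$ without zero entries, the set of $\mathbf W$ with $\operatorname{rank}(\sigma(\mathbf Y))<2$ is not null.*

The results of Section 4 do not depend on this proposition.

## 6 Conclusion

The rank bound of Roth et al. follows by restricting determinants to lines, first in the space of inputs and then in the space of weights. Like the original result, ours concerns the exact rank after one layer. It gives no lower bound on singular values and does not cover ReLU. Quantitative versions, for instance along the lines of the small-ball estimates in [8], are a natural next step.

## A Mathematical Details

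### A.1 Proof of Theorem 4.2

*Proof.* Renumber the nodes and relations so that $I=[r]$ and the leading $r\times r$ block of $\mathbf E$ is invertible. For $\mathbf x\in\mathbb R^n$, let $\mathbf M(\mathbf x)$ be the leading $r\times r$ block of $[\mathbf A_1\mathbf x\ \cdots\ \mathbf A_l\mathbf x]$. Since $\mathbf M$ is linear, the set $N=\{\mathbf x:\det\mathbf M(\mathbf x)=0\}$ is closed under scalar multiplication.

**Moving the input.** For every $\mathbf x$,

$$\det\mathbf M(\mathbf x+t\mathbf 1)=\det\big(\mathbf M(\mathbf x)+t\,\mathbf M(\mathbf 1)\big)$$

is a polynomial in $t$ with leading coefficient $\det\mathbf M(\mathbf 1)\ne0$. It has finitely many roots, so $N$ is null by (F).

**Moving the weights.** Fix $\mathbf X$ with first column $\mathbf x\notin N$. Let $\Delta_p$ be the determinant of the leading $p\times p$ block of $\sigma(\mathbf Y)$, with $\Delta_0=1$. If $\Delta_r=0$, then $\mathbf W$ lies in one of the sets

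$$B_p=\{\mathbf W:\Delta_{p-1}\ne0,\ \Delta_p=0\},\qquad p\in[r].$$

Given $p$, solve $\mathbf M(\mathbf x)\mathbf h=\mathbf e_p$, and add $th_k$ to $\mathbf W_k[1,p]$ for each $k\in[r]$. This adds $t\sum_{k\le r}h_k\mathbf A_k\mathbf x$ to column $p$ of $\mathbf Y$. In the first $r$ rows, it therefore adds $t$ to $\mathbf Y[p,p]$ and changes nothing else. Along any such line, cofactor expansion gives

$$\Delta_p(t)=\Delta_{p-1}\cdot\sigma\big(\mathbf Y[p,p]+t\big)+c,$$

where $\Delta_{p-1}$ and $c$ do not depend on $t$. As $\sigma$ is injective, the line meets $B_p$ at most once. Its direction does not depend on $\mathbf W$, so $B_p$ is null by (F). Hence $\Delta_r\neq0$ for a.e. $\mathbf W$. ∎

*Note on measurability.* If $\sigma$ is Borel, e.g., continuous or monotone, the sets $B_p$ and $\{(\mathbf X,\mathbf W):\Delta_r=0\}$ are Borel. A Lebesgue measurable $\sigma$ agrees with a Borel function outside a Borel null set $Z$. For $\mathbf x\notin N$, each entry in the first $r$ rows of $\mathbf Y$ is a non-zero linear form in $\mathbf W$, so it avoids $Z$ for a.e. $\mathbf W$. The same sets then differ from Borel sets by null sets and are again measurable.

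### A.2 Proof of Corollary 4.3

*Proof.* We may assume $r=\operatorname{rank}(\mathbf E)\ge1$. Let $I$ index $r$ linearly independent rows of $\mathbf E$. For a.e. $\mathbf X$, the first column avoids $N$, and then $\Delta_r\neq0$ for a.e. $\mathbf W$ by Appendix A.1. Fubini's theorem gives the joint statement and the other order. ∎

### A.3 Proof of Corollary 4.4

*Proof.* Apply Theorem 4.2 with $I=\{i,j\}$ and $\sigma$ the identity. The first column of $\mathbf u\mathbf v^T$ is $v_1\mathbf u$, which avoids $N$ whenever $\mathbf u\notin N$ and $v_1\ne0$. ∎

### A.4 Proof of Proposition 5.1

*Proof.* If $\mathbf X$ has no zero entry, then $\mathbf W\mapsto\mathbf Y$ is a linear bijection onto $\mathbb R^{2\times2}$. It thus suffices to find an injective $\sigma$ for which $S=\{\mathbf Y:\det\sigma(\mathbf Y)=0\}$ is not null. We use a standard transfinite construction in the style of Bernstein and Sierpiński.

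List the Borel null subsets of $\mathbb R^{2\times2}$ as $(Z_\alpha)_{\alpha<\mathfrak c}$, where $\mathfrak c$ is the least ordinal of cardinality continuum. Recursively choose $\mathbf Y_\alpha\notin Z_\alpha$ whose four entries differ from each other and from all entries chosen earlier. To do so, pick the entries one at a time, keeping the corresponding section of $Z_\alpha$ null and, at the last entry, avoiding it. By Fubini's theorem, almost every real number is suitable at each choice. This leaves continuum many candidates, of which fewer than continuum many have been used.

Take distinct numbers $a_\alpha\in(1,2)$ and define $\sigma$ on the chosen entries by

$$\sigma(\mathbf Y_\alpha)=\begin{bmatrix}a_\alpha&2a_\alpha\\4a_\alpha&8a_\alpha\end{bmatrix}.$$

Set $\sigma(z)=-e^z$ for all other $z$. The intervals $(-\infty,0)$, $(1,2)$, $(2,4)$, $(4,8)$, and $(8,16)$ are disjoint, so $\sigma$ is injective. Since $\mathbf Y_\alpha\in S\setminus Z_\alpha$ for every $\alpha$, no Borel null set contains $S$. Thus $S$ is not null. ∎
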